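# The 1/d Expansion of the Edwards–Anderson Spin Glass around the Parisi Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the perturbation expansion of replica field theory gives the free energy of the nearest-neighbour Ising spin glass on $\mathbb Z^d$ to all orders in $1/d$. This holds at every fixed positive temperature, including the region of full replica symmetry breaking. The couplings are Gaussian, the external field is zero or centred Gaussian, and the thermodynamic limit is taken first. For every $m$, the free energy is given up to $O(d^{-m-1})$ by a variational formula. In it the Parisi functional is corrected by the one-particle irreducible diagrams with at most $2m$ lines, evaluated for $n=0$ replicas. In particular, the difference from the Sherrington–Kirkpatrick free energy is $f_1/(2d)+o(1/d)$, with $f_1$ given explicitly by the Gaussian fluctuations around the Parisi solution. The best earlier bound known to us at low temperature is $O(\sqrt{\log d/d})$.

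## 1. Introduction

The mean field theory of spin glasses is mathematically well established. The free energy of the Sherrington–Kirkpatrick (SK) model [1] is given by Parisi's replica symmetry breaking (RSB) solution [2], as proved by Guerra [3] and Talagrand [4]. For the short-range Edwards–Anderson (EA) model [5] the low temperature phase remains disputed, and the droplet theory [6] describes it without RSB.

The main analytical route from the first model to the second is replica field theory [7]. One expands around the Parisi solution, which corresponds to coordination number $z=\infty$, and evaluates the diagrams with Parisi's rules for $n=0$ replicas. Pimentel and De Dominicis [8] organized this expansion for the EA model by means of Replica Fourier Transforms, and computed its Gaussian term. Low orders of the $1/d$ expansion in the glassy phase were obtained by Georges, Mézard and Yedidia [9]. Related calculations for random graphs and for lattices appear in [10–12].

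It is not evident that these diagrams describe the lattice model. The limit $n\to0$ is formal, the mass matrix has zero modes, and the propagators have strong infrared singularities [7]. Moreover, the expansion starts from the very kind of order whose existence in finite dimension is in question.

Rigorous work at low temperature has reached the zeroth order. Marinari, Mourrat and Parisi [13] proved that, in zero field, the EA and SK free energies differ by $O(\sqrt{\log d/d})$. They showed that at high temperature the rate cannot be better than $1/d$. They also describe an earlier proof of convergence, without a rate, which allows a uniform field. The limiting law of the local overlaps is studied in [14].

Here we show that the diagrams are correct to every order in $1/d$, at every fixed positive temperature, for Gaussian couplings and a zero or centred Gaussian field. The result is Theorem 1, and Corollary 1 gives the coefficient of $1/d$. No assumption is made on the Gibbs states.

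The proof has three parts.

- A weak RSB source makes the overlap concentrate when it is averaged over a long random walk. The mechanism, gauge symmetry combined with the Brascamp–Lieb inequality, is that of [13, 15], where it is credited to earlier work on the SK model. Our Lemma 2 is a discrete version of Proposition 3.1 of [13] that also covers products of two spins.
- We deduce high moment bounds and use them to solve the cavity equations to any order, without inverting the mass matrix. This is the main new step.
- We integrate the resulting Hamilton–Jacobi equation, in the spirit of [3, 16].

Section 2 defines the model and the sums over $n=0$ replicas. Section 3 sets up the diagrams and states the results. Section 4 bounds the fluctuations, Section 5 computes the correlation functions, and Section 6 derives the free energy. Section 7 discusses the scope of the results.

## 2. Spin Glass Model

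Ising spins $S_x=\pm1$ occupy the $N=L^d$ sites of the torus $(\mathbb Z/L\mathbb Z)^d$, with Hamiltonian

$$\mathcal H=-\sum_{\langle xy\rangle}J_{xy}S_xS_y-\sum_xH_xS_x .\tag{1}$$

The nearest-neighbour couplings $J_{xy}$ and the fields $H_x$ are independent centred Gaussians, of variances $J^2/z$ and $H^2$, where $z=2d$. We put

$$\tau=(\beta J)^2>0,\qquad h_*=(\beta H)^2\ge0,\qquad f_d=\lim_{L\to\infty}N^{-1}\,\mathbb E\ln Z .\tag{2}$$

We call $f_d$ the free energy, omitting the factor $-1/\beta$, and write $f_{SK}$ for its SK counterpart. The kernel $K(x,y)$ equals $1/z$ for neighbours and $0$ otherwise.

**Replica sums.** Take $R\ge1$ steps of RSB, and set $\delta=1/(R+1)$ and $p_l=l\delta$. Thus $p_0=n=0$ and $p_{R+1}=1$. Distinct replicas have ultrametric overlaps $a\cap b\in\{0,\dots,R\}$, and $a\cap a=R+1$. A *tensor* is a function of the overlaps among its replica indices.

The sum $\sum_c$ of a tensor is defined by Parisi's rule: the block $\{c:a\cap c\ge l\}$ counts as $p_l$ replicas. If $j$ of its sub-blocks are occupied by other indices, the rest of the block therefore has weight $p_l-jp_{l+1}$.

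Iterated sums are polynomials in the $p_l$, and they are ordinary sums when the tree has integer branching numbers. Hence they can be interchanged and factorized as usual. A sum with no free index contains the factor $n=0$. The symbol $\frac1n\sum$ means that this factor is removed, by omitting the last summation.

These sums have a probabilistic form. Let $(w_\omega)_{\omega\in\mathbb N^R}$ be the Ruelle cascade [17] with parameters $p_1<\dots<p_R$, and sample leaves $\omega^1,\omega^2,\dots$ from it. For $a\ne b$, let $a\cap b$ be the length of the common prefix of $\omega^a$ and $\omega^b$. Let $\mathcal T_j$ be the array of overlaps of the first $j$ samples. The cascade satisfies the Ghirlanda–Guerra identities [18],

$$\mathbb P\big(a\cap(j+1)\ge l\mid\mathcal T_j\big)=\frac{\#\{c\le j:a\cap c\ge l\}-p_l}{j},\qquad a\le j .\tag{3}$$

Consequently, if the other indices of $T$ lie in $\{1,\dots,j\}$,

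$$\sum_cT_c=\sum_{c=1}^jT_c-j\,\mathbb E[T_{j+1}\mid\mathcal T_j].\tag{4}$$

Let $\|T\|$ be the maximum of $\mathbb E|T|$ over all choices of the indices. By (4), *replica sums are bounded operations for this norm and for the supremum norm, uniformly in $R$*.

The letters $\alpha,\gamma$ denote pairs $(ab)$, and $\sum_\alpha=\frac12\sum_a\sum_{b\ne a}$. The overlap $1\cap2$ is uniform on $\{0,\dots,R\}$, and

$$\frac1n\sum_\alpha T^\alpha=-\frac12\,\mathbb E\,T^{12}.\tag{5}$$

**Replica averages.** Let $\mathcal C_R$ be the cone $\{0\le k_0\le\dots\le k_R\}$. We use the scalar product $(k,k')=\delta\sum_rk_rk'_r$ with norm $|k|$, and the conventions $k_{-1}=0$ and $k^{ab}=k_{a\cap b}$. For a set $A$ of sites put $S_A=\prod_{x\in A}S_x$ and $q_A^{ab}=S_A^aS_A^b$.

Given a finite list of sets $A$ and vectors $k_A\in\mathcal C_R$, consider

$$X(S,\omega)=\sum_A\sum_{l=0}^R(k_{A,l}-k_{A,l-1})^{1/2}g_{A,\omega|l}\,S_A,\qquad \mathcal Z=\sum_{S,\omega}w_\omega e^{X(S,\omega)} .\tag{6}$$

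Here the $g$ are independent standard Gaussians, and $\omega|l$ is the prefix of length $l$. The covariance of $X$ between two replicas is $\sum_Ak_A^{ab}q_A^{ab}$. Along one branch define

$$X_R=\ln\sum_Se^X,\qquad X_{l-1}=p_l^{-1}\ln\mathbb E_l\,e^{p_lX_l},\tag{7}$$

where $\mathbb E_l$ integrates the Gaussians of level $l$.

Sample replicas $(S^a,\omega^a)$ from the Gibbs measure of (6), and average over all the randomness. We use the following standard properties of cascades ([19]; [18], Chapters 2 and 4).

- $\mathbb E\ln\mathcal Z=\mathbb EX_0$.
- The tree of overlaps $a\cap b$ has the same law as for $X=0$.
- Given this tree, the Gaussians on the sampled branches form a branching Markov chain. Those of level $0$ are standard. Given their ancestors, those at distinct nodes of level $l\ge1$ are independent, with density $e^{p_l(X_l-X_{l-1})}$ relative to the standard Gaussian law. Finally the $S^a$ are drawn independently with probabilities $e^{X-X_R}$.

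We write $\langle O\rangle$ for the expectation *conditional on the tree*. It is a tensor in the replica indices of $O$, and it factorizes over uncoupled systems.

If $a\cap b=l$, then $\langle q_A^{ab}\rangle=\mathbb E\mu_{A,l}^2$, where $\mu_{A,l}$ is the mean of $S_A$ given the Gaussians of its branch up to level $l$. Since $\mu_{A,l}$ is a martingale, the vector $\langle q_A\rangle$ belongs to $\mathcal C_R$.

Suppose that the $k_A$ depend on a parameter $s$, and put $D^\alpha=\sum_A\dot k_A^\alpha q_A^\alpha$. Gaussian integration by parts, written with (4), gives

$$\partial_s\langle O\rangle=\sum_\alpha\langle OD^\alpha\rangle,\qquad 
\partial_s\mathbb E\ln\mathcal Z=\frac12\sum_A\dot k_{A,R}-\frac12\mathbb E\langle D^{12}\rangle .\tag{8}$$

The first formula holds conditionally on the tree because the law of the tree does not depend on $s$. By iteration, these quantities are smooth up to the boundary of the cone.

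## 3. Perturbation Expansion

For $k\in\mathcal C_R$, let $\mathcal Z_k$ and $\langle\cdot\rangle_k$ refer to (6) for a single spin, with covariance $k^{ab}q^{ab}$. The mean field functional is

$$\mathcal P(k)=\frac\tau4+\frac{h_*}2+\psi(k)+\frac{|k-h_*|^2}{4\tau},\qquad \psi(k)=\mathbb E\ln\mathcal Z_k-\frac{k_R}2 .\tag{9}$$

For $k=h_*+\tau Q$ with $0\le Q\le1$, it is the Parisi functional of the order parameter $Q$.

The vertices of the field theory are the joint cumulants $V^{\alpha_1\dots\alpha_j}=\langle q^{\alpha_1};\dots;q^{\alpha_j}\rangle_k$. An *irreducible diagram* $\Gamma$ is a connected multigraph without self-loops, with $|\Gamma|\ge2$ lines, that stays connected when any one line is cut. Let $s(\Gamma)$ be the number of its automorphisms, acting on vertices and lines. Its lattice and replica factors are

$$w_d(\Gamma)=\sum_{(x_u)}\ \prod_{\text{lines }uv}K(x_u,x_v),\qquad 
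I_\Gamma(k)=\frac1n\sum_{(\alpha_\ell)}\ \prod_{\text{vertices }u}V^{(\alpha_\ell)_{\ell\ni u}} .\tag{10}$$

In the first sum one vertex is fixed at the origin and the others range freely over $\mathbb Z^d$. In the second, each line $\ell$ carries a replica pair. Define

$$W_m(t,k)=\sum_{|\Gamma|\le2m}\frac{t^{|\Gamma|}}{s(\Gamma)}\,w_d(\Gamma)\,I_\Gamma(k).\tag{11}$$

**Theorem 1.** *For the model (1), let $\tau>0$, $h_*\ge0$ and $m\ge1$. There is a constant $C=C(\tau,h_*,m)$ such that, for every $d$,*

$$\Big|\,f_d-\inf_{R\ge1}\ \inf_{k\in\mathcal C_R}\big\{\mathcal P(k)+W_m(\tau,k)\big\}\Big|\le\frac{C}{z^{m+1}} .\tag{12}$$

**Corollary 1.** *For fixed $\tau>0$ and $h_*\ge0$,*

$$f_d=f_{SK}+\frac{f_1}{z}+o\Big(\frac1z\Big),\tag{13}$$

$$f_1=-\frac{\tau^2}{8}\,\mathbb E\Big[(1-Q_{12}^2)^2-4(Q_{23}-Q_{12}Q_{13})^2+3(Q_{1234}-Q_{12}Q_{34})^2\Big].\tag{14}$$

*Here $Q_{ab\dots}=\langle S^aS^b\cdots\rangle_k$ is evaluated at the Parisi solution. For infinitely many steps of RSB, (14) means the limit along finite-step approximations.*

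The ring with $j$ lines has $s(\Gamma)=2j$. The rings therefore add up, as a power series in $\tau$, to

$$-\frac1{2n}\int\frac{d^dp}{(2\pi)^d}\ \mathrm{Tr}\ln\big(\delta^{\alpha\gamma}-\tau\hat K(\mathbf p)V^{\alpha\gamma}\big).\tag{15}$$

This is the lattice form of the Gaussian contribution computed in [8], and (14) comes from its first term.

At order $z^{-2}$ three more diagrams enter: the triple line, the square, and two double lines sharing a vertex. At $k=0$ they give $z^{-2}(\tau^3/6-3\tau^4/16+\tau^4/8)$, in agreement with the high temperature series.

We also need the formal expansion of the correlation functions. Given a two-index tensor $Q$, introduce the fluctuation field and its average over neighbours,

$$\phi_x^\alpha=q_x^\alpha-Q^\alpha,\qquad\rho_x^\alpha=(K\phi^\alpha)_x .\tag{16}$$

Keep $R$ and $k$ fixed, extend $\langle\cdot\rangle_k$ to the lattice as a product over sites, and set

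$$\langle O\rangle_{\rm pt}=\Big\langle O\exp\Big(\frac t2\sum_x\sum_\alpha\phi_x^\alpha\rho_x^\alpha\Big)\Big\rangle_k .\tag{17}$$

This is a formal power series in $t$. The replica sums are taken outside the average, and each order is computed on a sufficiently large torus. Since $n=0$, we have $\langle1\rangle_{\rm pt}=1$. We choose for $Q$ the unique power series such that $\langle\phi_x\rangle_{\rm pt}=0$, which is determined order by order.

A *fixed* site is one whose nonzero coordinates do not depend on $d$. The *order* of a polynomial in $1/z$ is the lowest degree present in it.

**Lemma 1.** *Let $O$ be a monomial in spins at fixed sites.*

*(a) The coefficient of $t^j$ in $\langle O\rangle_{\rm pt}$ is a polynomial in $1/z$ of order at least $j/2$.*

*(b) If $O$ is multiplied by $j$ factors $\rho$ at fixed sites, or by $(K^j\phi)_x$, every coefficient has order at least $j/2$.*

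*(c) The weight $w_d(\Gamma)$ has order at least $|\Gamma|/2$, and*

$$\mathbb E\langle\phi_0^{12}\rho_0^{12}\rangle_{\rm pt}=-4\,\partial_tW_\infty(t,k).\tag{18}$$

*Proof.* This is the usual linked-cluster expansion [20]. Expanding the moments in (17) in cumulants gives a sum over graphs. The vertices containing spins of $O$ are pinned, and the others are summed over the lattice. A component without a pinned vertex gives a factor $n=0$.

Call *tadpole* a piece with no pinned vertex that is attached to the rest by a single line. Every graph consists, in a unique way, of a core without tadpoles and of maximal tadpoles attached to it. The sum of all pieces that can hang at the end of a line is $\langle\phi\rangle_{\rm pt}=0$, so only the cores survive. In a core $\phi$ occurs only in cumulants of order at least two, so that $Q$ drops out.

Place a core with $j$ lines on the lattice. Suppose that one of its lines uses a direction $i$ in which all pinned sites have coordinate zero. The vertices with nonzero $i$-th coordinate are unpinned, so at least two lines join them to the rest. These lines have direction $i$. Hence at most $j/2$ such directions are used. The number of placements is then a polynomial in $d$ of degree at most $j/2$, and each has weight $z^{-j}$. This proves (a) and the bound on $w_d(\Gamma)$.

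For (b), draw each explicit factor $K$ as an additional line, starting from a pinned point. Tadpoles attached by these lines cancel as well, and the same count applies.

Finally, the graphs of $\frac1n\sum_\alpha\langle\phi_0^\alpha\rho_0^\alpha\rangle_{\rm pt}$ are the irreducible diagrams with one marked and oriented line, which carries no factor $t$. Their sum is $2\partial_tW_\infty$, and (5) gives (18). ∎

## 4. Fluctuations with a Replica Symmetry Breaking Source

We now return to the true lattice model. Fix $m$ and choose

$$\varepsilon=z^{-m-1},\qquad\delta=\frac1{R+1}=\varepsilon^2,\qquad\eta=\frac{\delta^2}{z^2},\qquad M=14(m+1).\tag{19}$$

Note that $z^{-M}=\delta^7$. Let $\mathcal S$ be the family of all single sites and all pairs of sites at lattice distance two. For $0\le t\le\tau$ and $h\in\mathcal C_R$, consider the system (6) with covariance

$$\frac tz\sum_{\langle xy\rangle}q_x^{ab}q_y^{ab}+h^{ab}\sum_xq_x^{ab}+\eta\,(1+a\cap b)\sum_{B\in\mathcal S}q_B^{ab}.\tag{20}$$

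The last term is the source. Its terms containing a given site have total variance at most $\delta$. Without the source, and with $t=\tau$ and $h$ constant equal to $h_*$, this is the model (1).

From now on $\langle\cdot\rangle$ refers to (20), which has all the lattice symmetries. We define $\phi$ and $\rho$ by (16), with

$$Q^{ab}=\langle q_x^{ab}\rangle,\qquad k=h+tQ\in\mathcal C_R .\tag{21}$$

We write $\|O\|_j=(\mathbb E\langle|O|^j\rangle)^{1/j}$, and omit the replica pair when it is $(12)$. In this section and the next, constants may depend on $m$, $\tau$ and the observable considered. They do not depend on $d$, $L$, $t$ or $h$. Both $d$ and $L$ are taken larger than such a constant.

**Lemma 2.** *Let $Y^{ab}=\sum_{B\in\mathcal S}\lambda_B(q_B^{ab}-\langle q_B^{ab}\rangle)$, with $\sum|\lambda_B|\le1$ and $\sum\lambda_B^2=\Lambda^2$. Then*

$$\|Y\|_2^2\le6\delta+\frac{100\,\Lambda^2}{\eta\,\delta^3}.\tag{22}$$

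*Proof.* Let $g$ collect all Gaussians on the branch of replica 1. By Section 2, the joint density of $(g,S^1)$ is proportional to

$$\exp\Big(-\frac12\sum g^2+X(S^1,g)-\delta\sum_{l=0}^RX_l(g)\Big).$$

Each $X_l$ is convex in $g$, by Hölder's inequality. It is also invariant under the gauge transformations $g_{A,l}\to g_{A,l}S_A$.

The variables $\hat g_{A,l}=g_{A,l}S_A^1$ therefore have a density equal to the standard Gaussian density times a log-concave function. By the Brascamp–Lieb inequality [21], their covariance matrix is at most the identity. In particular $\xi_l=\sum_B\lambda_B\hat g_{B,l}$, formed with the Gaussians of the source, has variance at most $\Lambda^2$.

Let $v_j$ be the value of $\langle Y^2\rangle$ at $1\cap2=j$, and let $O=Y^{12}\mathbf 1(1\cap2=j)$. Since $\langle O\rangle=0$, integration by parts gives

$$\mathbb E\langle\xi_lO\rangle=\sqrt\eta\ \mathbb E\sum_c\mathbf 1(1\cap c\ge l)\,\langle O\,Y^{1c}\rangle,\qquad Y^{11}=0 .$$

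The left side is at most $\Lambda\sqrt{\delta v_j}$ in absolute value. The right side vanishes for $l=R+1$. Subtracting consecutive values of $l$, we get at $1\cap2=j$

$$\Big|\sum_c\mathbf 1(1\cap c=l)\langle Y^{12}Y^{1c}\rangle\Big|\le\delta\,\kappa\sqrt{v_j},\qquad\kappa=\frac{2\Lambda}{\sqrt{\eta\delta^3}} .\tag{23}$$

Put $Z_l=\sum_B\lambda_BS_B^1\mu_{B,l}$. We apply (23) in two cases.

- For $j=l+1$, all $c$ in the sum have $2\cap c=l$, and their total weight is $-\delta$. By the branching property the summand is $\mathrm{Cov}(Z_{l+1},Z_l)$. Hence

$$\mathrm{Var}\,Z_l\le\mathrm{Var}(Z_{l+1}-Z_l)+2\,\mathrm{Cov}(Z_{l+1},Z_l)\le\mathbb E(Z_{l+1}-Z_l)^2+2\kappa\sqrt{v_{l+1}} .\tag{24}$$

- For $j=l$, the term $c=2$ gives $v_l$. The terms with $l<2\cap c\le R$ have negative weights of sum $p_{l+1}-1$, and summands at most $v_l$. Those with $2\cap c=l$ have weight $p_l-2p_{l+1}$ and summand $\mathrm{Var}\,Z_l$. The whole sum is thus at least $p_{l+1}(v_l-2\,\mathrm{Var}\,Z_l)$. Since $p_{l+1}\ge\delta$,

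$$v_l\le2\,\mathrm{Var}\,Z_l+\kappa\sqrt{v_l}.\tag{25}$$

The $\mu_{B,l}$ are martingales bounded by 1, so $\sum_l\mathbb E(Z_{l+1}-Z_l)^2\le1$. Also $v_R\le1$. For $v=\delta\sum_lv_l$, inequalities (24) and (25) now give $v\le3\delta+5\kappa\sqrt v$, which implies (22). ∎

We apply this lemma to translates of a set, with weights $K^M(x,\cdot)$. Lemma 1(c), used for a ring, gives $\Lambda^2=K^{2M}(0,0)\le C\delta^7$. The right side of (22) is then at most $C\delta$.

The square $\rho_y^2$ is an average of products $(q_{y'}-Q)(q_{y''}-Q)$ over neighbours $y',y''$ of $y$. Hence

$$\|K^M\phi\|_2\le C\varepsilon,\qquad\big\|K^M(\rho^2)-\langle\rho^2\rangle\big\|_2\le C\varepsilon .\tag{26}$$

Given the tree, $\phi$ is a stationary field whose spectral measure has mass at most 1. Hölder's inequality therefore gives $\langle\rho^2\rangle^M\le\langle(K^M\phi)^2\rangle$. All the fields are bounded and $\delta^{1/M}=z^{-1/7}$, so (26) yields

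$$\big\|\langle\rho^2\rangle\big\|_M+\big\|K^M(\rho^2)\big\|_M\le Cz^{-1/7}.\tag{27}$$

Next we remove the averaging $K^M$ by the cavity method, in the interpolation form of [22]. For a site $x$ and $0\le s\le1$, define $\langle\cdot\rangle_{x,s}$ by three changes in (20):

- the source terms containing $x$ are deleted;
- the variances of the bonds at $x$ are multiplied by $s$;
- $h$ is replaced at $x$ by $h+(1-s)tQ$.

The tensor $Q$ keeps the value (21). By (8), for bounded $O$,

$$\langle O\rangle_{x,1}=\langle O\rangle+O(\delta),\qquad\partial_s\langle O\rangle_{x,s}=t\sum_\alpha\langle O\,q_x^\alpha\rho_x^\alpha\rangle_{x,s}.\tag{28}$$

At $s=0$ the site $x$ is decoupled, and its average is $\langle\cdot\rangle_k$. For $O\ge0$, equations (4) and (8) and Gronwall's inequality also give

$$\langle O\rangle_{x,s}\le C\langle O\rangle .\tag{29}$$

**Lemma 3.** *We have $\|\rho_x\|_{2M}\le Cz^{-1/14}$.*

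*Proof.* Let $G$ be a bounded function of replicas 1 and 2 that does not involve the site $y$. By (28) and (29),

$$\big|\langle\phi_yG\rangle-\Delta\langle G\rangle_{y,0}\big|\le C\sum_{1\le a<b\le4}\mathbb E\big[\langle|G\rho_y^{ab}|\rangle\,\big|\,\mathcal T_2\big]+C\delta,\qquad\Delta^\alpha=\langle q^\alpha\rangle_k-Q^\alpha .\tag{30}$$

Taking $G=1$ and using (27), we get $\|\Delta\|_{2M}\le Cz^{-1/14}$.

Let $u_i=(K^i(\rho^2))_0$ and $b_i=\|\sqrt{u_i}\|_{2M}$. Then

$$b_i^{2M}=\sum_{x,y}K^i(0,x)K(x,y)\ \mathbb E\langle\phi_y\,\rho_xu_i^{M-1}\rangle .$$

Let $G$ be $\rho_xu_i^{M-1}$ with $q_y$ set to zero. This substitution changes every $\rho$, and hence $\sqrt{u_i}$, by at most $1/z$. With $U=\sqrt{u_i}+1/z$ we have

$$|G|\le(|\rho_x|+z^{-1})U^{2M-2},\qquad|G-\rho_xu_i^{M-1}|\le Cz^{-1}\big(U^{2M-2}+|\rho_x|U^{2M-3}\big).$$

Apply (30), then the Cauchy–Schwarz inequality in $(x,y)$, then Hölder's inequality. The result is

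$$b_i^{2M}\le C\|U\|_{2M}^{2M-1}\big(b_{i+1}+z^{-1/14}\big)+Cz^{-1}\|U\|_{2M}^{2M-2}+C\delta .$$

Since $\|U\|_{2M}\le b_i+1/z$ and $\delta^{1/(2M)}=z^{-1/14}$, this gives $b_i\le C(b_{i+1}+z^{-1/14})$. By (27), $b_M\le Cz^{-1/14}$. Descending to $i=0$ proves the lemma. ∎

## 5. Correlation Functions

We compare two theories. The *true* theory is (20), with $k$ given by (21). The *formal* theory is (17).

A tensor of the true theory is *negligible* if its norm $\|\cdot\|$ is $O(\varepsilon)$. A tensor of the formal theory is negligible if all its coefficients have order at least $m+1$. In both theories the following hold.

- $\langle\phi_x\rangle=0$, and the lattice symmetries are respected.
- A product of averages containing at least $M$ factors $\rho$ in total is negligible. This follows from Lemma 3 and Hölder's inequality, or from Lemma 1(b).
- An average containing a factor $K^M\phi$ is negligible. This follows from (26), or from Lemma 1(b).

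The two theories also obey the same cavity equation.

**Lemma 4.** *Let $A$ be a monomial in the spins at $x$, and $G$ a monomial in spins at other sites. In both theories, up to a negligible tensor,*

$$\langle AG\rangle=\sum_{j=0}^{M-1}\frac{t^j}{j!}\sum_{\alpha_1,\dots,\alpha_j}\langle A;q^{\alpha_1};\dots;q^{\alpha_j}\rangle_k\ \langle\rho_x^{\alpha_1}\cdots\rho_x^{\alpha_j}G\rangle .\tag{31}$$

*Proof.* In the true theory, expand each lattice average in (31) around $s=0$ by means of (28). The Taylor remainders of order $M$, and all other terms with at least $M$ factors $\rho$, are negligible by (29) and Lemma 3. At $s=0$ the averages factorize. The remaining terms on the two sides agree by the moment–cumulant relation

$$\Big\langle A\prod_{i=1}^jq^{\alpha_i}\Big\rangle_k=\sum_{I\subset\{1,\dots,j\}}\big\langle A;(q^{\alpha_i})_{i\in I}\big\rangle_k\ \Big\langle\prod_{i\notin I}q^{\alpha_i}\Big\rangle_k .$$

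In the formal theory, the part of the exponent in (17) that involves $S_x$ is $t\sum_\alpha\phi_x^\alpha\rho_x^\alpha$. The same relation gives (31) exactly, with the sum extended to all $j$. The terms with $j\ge M$ are negligible. ∎

These common properties determine the correlation functions.

**Proposition 1.** *Let $O$ be a monomial in spins at fixed sites. In the model (20), $\langle O\rangle$ differs by a negligible tensor from the series $\langle O\rangle_{\rm pt}$, truncated after $t^{2m}$ and evaluated at $k=h+tQ$. Moreover,*

$$\mathbb E\langle\phi_0\rho_0\rangle=-4\,(\partial_tW_m)(t,h+tQ)+O(\varepsilon).\tag{32}$$

*Proof.* Consider products of Kronecker deltas, single-site moments $\langle S^a\cdots\rangle_k$, and lattice moments $\langle S_x^aS_y^b\cdots\rangle$ at fixed sites. An *expression* is a finite linear combination of replica sums of such products, with coefficients polynomial in $t$ and $1/z$. It is *explicit* if it contains no lattice moment.

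An expression can be evaluated in either theory, and its true value is bounded by a constant. Since $Q$ is a lattice moment, averages containing factors $\phi$ are expressions.

Let $\mathcal N$ be the set of expressions $\mathcal E$ for which there is an expression $\mathcal E'$ making $\mathcal E-z^{-1}\mathcal E'$ negligible in both theories. This set is stable under addition, under multiplication by expressions, and under replica sums. We write $\equiv$ for equality modulo $\mathcal N$. The argument has five steps.

*1. Sums over neighbours.* A direction is *fresh* for an average if all its fixed sites have coordinate zero in that direction. Expand each $K$ in the average as a sum over unit steps. By lattice symmetry, a term depends only on its steps in old directions and on the coincidences, with relative signs, among its steps in fresh directions.

The proportion of each such pattern is a polynomial in $1/z$. Its constant term is 1 if all the steps take distinct fresh directions, and 0 otherwise. Thus averages containing $\rho$ or $K^M\phi$ are expressions. Modulo $\mathcal N$ we may substitute, in either sense,

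$$\rho_x\leftrightarrow\phi_{x+e},\qquad(K^M\phi)_x\leftrightarrow\phi_{x+e_1+\dots+e_M},\tag{33}$$

where all the unit vectors introduced have distinct fresh directions.

*2. The shift of the order parameter.* Let $\mathcal I_j$ be spanned by $\mathcal N$ and by the expressions whose terms each contain at least $j$ factors $\rho$. Then $\mathcal I_i\mathcal I_j\subset\mathcal I_{i+j}$ and $\mathcal I_M=\mathcal N$.

Take $A=q_x^\alpha$ and $G=1$ in (31). The term $j=1$ vanishes because $\langle\rho\rangle=0$. Therefore

$$\Delta^\alpha=\langle q^\alpha\rangle_k-Q^\alpha\in\mathcal I_2 .\tag{34}$$

*3. Moving a fluctuation outwards.* Consider $\langle\rho_x^\alpha G\rangle$, where $G$ is a monomial multiplied by $j-1\ge0$ further factors $\rho$. We show that it belongs to $\mathcal I_{j+1}$.

Let $G'$ be obtained from $G$ by (33). Choose further fresh directions $e_1,\dots,e_M$ and put $x_i=x+e_1+\dots+e_i$. Then $\langle\rho_x^\alpha G\rangle\equiv\langle\phi_{x_1}^\alpha G'\rangle$. Since $G'$ does not involve the site $x_i$, equation (31) gives

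$$\langle\phi_{x_i}^\alpha G'\rangle\equiv\Delta^\alpha\langle G'\rangle+t\sum_\gamma V^{\alpha\gamma}\langle\rho_{x_i}^\gamma G'\rangle+\big(\text{terms with at least two factors }\rho_{x_i}\big).$$

In the first term and in the last group we convert $G'$ back to $G$. Both then lie in $\mathcal I_{j+1}$, the first by (34). Applying (33) to the middle term, we obtain

$$\langle\phi_{x_i}^\alpha G'\rangle-t\sum_\gamma V^{\alpha\gamma}\langle\phi_{x_{i+1}}^\gamma G'\rangle\in\mathcal I_{j+1}.\tag{35}$$

After $M-1$ uses of (35), only the averages $\langle\phi_{x_M}^\gamma G'\rangle\equiv\langle(K^M\phi^\gamma)_xG'\rangle\equiv0$ remain. This proves the claim, and it follows that

$$\mathcal I_1=\mathcal I_2=\dots=\mathcal I_M=\mathcal N .$$

*4. Iteration.* Equation (31) now reads $\langle AG\rangle\equiv\langle A\rangle_k\langle G\rangle$. Every lattice moment is therefore congruent to a product of single-site moments. Hence every expression is the sum of an explicit expression, of $z^{-1}$ times another expression, and of a negligible term.

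Repeating this $m+1$ times, we find for each expression $\mathcal E$ an explicit $\mathcal E_m$ such that $\mathcal E-\mathcal E_m$ is negligible in both theories. Only finitely many sites and directions are used, independently of $d$ and $L$.

*5. Identification.* Take $\mathcal E=\langle O\rangle$, and let $\mathcal D_m$ be the truncated series. It is explicit, being a finite sum of core graphs. By Lemma 1(a), $\mathcal E-\mathcal D_m$ is negligible in the formal theory.

For every $R$ and $k$, the difference $\mathcal E_m-\mathcal D_m$ is thus a polynomial in $t$ and $1/z$ that is divisible by $z^{-m-1}$. Its degree is fixed, and by (4) its coefficients are bounded uniformly in $R$ and $k$. It is therefore negligible in the true theory as well.

The same reasoning, applied to $\mathbb E\langle\phi_0\rho_0\rangle$ with Lemma 1(c), gives (32). ∎

The recursion (35) is stopped after finitely many steps, so the mass matrix is never inverted. For this reason its zero modes cause no difficulty.

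## 6. Free Energy to All Orders

For the system (20) define

$$F(t,h)=-\frac2N\,\mathbb E\ln\mathcal Z+\frac t2+h_R .$$

By (8), its gradient in $h$ is $\nabla F=Q$, and $\partial_tF=\frac12|Q|^2+\frac12\mathbb E\langle\phi_0\rho_0\rangle$. Removing the source changes $F$ by $O(\delta)$. Put

$$\Psi(t,k)=-2\psi(k)-2W_m(t,k),\qquad\Theta=\partial_t\Psi .$$

Proposition 1 shows that, on the whole of $[0,\tau]\times\mathcal C_R$,

$$\partial_tF=\tfrac12|\nabla F|^2+\Theta(t,h+t\nabla F)+O(\varepsilon),\qquad F(0,h)=\Psi(0,h)+O(\varepsilon).\tag{36}$$

To integrate this equation we need to control $\Theta$, in particular at the boundary of the cone.

**Lemma 5.** *Let $\Gamma$ be irreducible, and let $T=\nabla I_\Gamma(k)$, with $T_{-1}=0$. Uniformly in $R$ and $k\in\mathcal C_R$,*

$$|T_r|\le C,\qquad|(u,\nabla^2I_\Gamma\,u)|\le C|u|^2,\qquad|T_r-T_{r-1}|\le C(k_r-k_{r-1}).\tag{37}$$

*Proof.* By (8), the derivative of $\langle O\rangle_k$ in the direction $u$ is $\sum_\alpha u^\alpha\langle Oq^\alpha\rangle_k$. By (5), $T^{ab}$ is then a finite combination of replica sums of products of single-site moments. In each product $q^{ab}$ occurs once, and the pair of each line occurs twice. Formula (4) gives the first bound.

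The second derivative has the form $\frac1n\sum u^\alpha u^\gamma T^{\alpha\gamma}$ with $T^{\alpha\gamma}$ bounded. Formula (4) and the Cauchy–Schwarz inequality give the second bound. In the same way, the derivative of $T_r$ in the direction $u$ is at most $C\max_l|u_l|$.

Deleting the $r$-th increment of $k$ moves $k$ by $k_r-k_{r-1}$ in the supremum norm. For the third bound it therefore suffices to show that $T_r=T_{r-1}$ when $k_r=k_{r-1}$.

If $r\ge1$, the single-site moments then do not distinguish the overlaps $r-1$ and $r$. Replica sums preserve this property, since they then involve only blocks of levels other than $r$.

If $r=0$, different blocks of level 1 are independent, and each is symmetric under reversal of its spins. When $a\cap b=0$, every product in $T^{ab}$ has an odd number of spins in the block of $a$. One of its moments vanishes, so $T_0=0$. ∎

Since $w_d(\Gamma)=O(1/z)$, the function $\Theta(t,\cdot)$ satisfies (37) with a constant $\theta=O(1/z)$. We take $d$ so large that $\theta\tau^2\le1$. Then

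$$\Omega(k)=\tfrac12|k|^2+t^2\Theta(t,k)\quad\text{is convex on }\mathcal C_R,\text{ and }\nabla\Omega(k)\in\mathcal C_R .\tag{38}$$

*Proof of Theorem 1.* We compare $F$ with

$$\Phi(t,h)=\max_{k\in\mathcal C_R}\Big\{\Psi(t,k)-\frac{|k-h|^2}{2t}\Big\}.$$

Both $F$ and $\Psi$ are Lipschitz. The extrema below are therefore attained, and they are continuous down to $t=0$.

*1. Lower bound on $F$.* Fix $k\in\mathcal C_R$ and let

$$u(t)=\min_{h\in\mathcal C_R}\Big\{F(t,h)+\frac{|k-h|^2}{2t}\Big\},\qquad u(0)=F(0,k).$$

At a minimizer $h$, put $k'=h+t\nabla F(t,h)\in\mathcal C_R$. The optimality conditions on a cone are $(k'-k,y)\ge0$ for all $y\in\mathcal C_R$, and $(k'-k,h)=0$.

Use the same $h$ as a trial point at earlier times. By (36), the lower left derivative of $u$ is at least

$$\frac{|k'-h|^2-|k-h|^2}{2t^2}+\Theta(t,k')-C\varepsilon=\frac{\Omega(k')-\Omega(k)}{t^2}+\Theta(t,k)-C\varepsilon .$$

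By (38), $\Omega(k')-\Omega(k)\ge(\nabla\Omega(k),k'-k)\ge0$. Integration gives $u(\tau)\ge\Psi(\tau,k)-C\varepsilon$. Since $k$ is arbitrary, $F(\tau,h_*)\ge\Phi(\tau,h_*)-C\varepsilon$.

*2. Upper bound on $F$.* Starting from $h(\tau)=h_*$, solve backwards in time

$$-\dot h=Q+t\nabla\Theta(t,h+tQ),\qquad Q=\nabla F(t,h).\tag{39}$$

The right side is bounded, and for fixed $L$ it is Lipschitz in $h$. On the face $h_r=h_{r-1}$, its $r$-th increment is at least $(1-\theta t^2)(Q_r-Q_{r-1})\ge0$, by (37). The solution thus exists on $[0,\tau]$ and stays in $\mathcal C_R$.

At a given time consider

$$\chi(P)=\tfrac12|P|^2+\Theta(t,h+tP)+(P,\dot h),\qquad h+tP\in\mathcal C_R .$$

This function is convex by (38), and its gradient vanishes at $Q$ by (39). Hence $Q$ minimizes it.

By (36), $\frac d{dt}F(t,h(t))\le\chi(Q)+C\varepsilon$. Let $k$ be a maximizer for $\Phi(t,h(t))$, and use it as a trial point at later times. The lower right derivative of $\Phi(t,h(t))$ is then at least $\chi((k-h)/t)\ge\chi(Q)$. Since $\Phi(0,\cdot)=\Psi(0,\cdot)$, we obtain $F(\tau,h_*)\le\Phi(\tau,h_*)+C\varepsilon$.

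*3. Thermodynamic limit.* The free energy of (1) on the torus is $\frac\tau4+\frac{h_*}2-\frac12F(\tau,h_*)+O(\delta)$. All our estimates are uniform in $L$. For the value of $R$ in (19), we conclude that

$$f_d=\min_{k\in\mathcal C_R}\{\mathcal P(k)+W_m(\tau,k)\}+O(\varepsilon).\tag{40}$$

*4. Arbitrary number of steps.* Regard $k$ as a step function on $[0,1)$. As in Lemma 5, levels with equal values of $k$ can be merged. Thus $\psi$ and $I_\Gamma$ depend only on this function. They are Lipschitz in $L^1$, by (37) and because the components of $-2\nabla\psi=\langle q\rangle_k$ lie in $[0,1]$.

Because of the quadratic term in (9), cutting $k$ off at a large constant does not increase $\mathcal P+W_m$. Averaging a bounded monotone $k$ over intervals of length $\delta$ moves it by $O(\delta)$ in $L^1$, and does not increase the quadratic term. The minimum in (40) therefore exceeds the infimum over all $R$ by $O(\delta)$.

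This proves (12) for large $d$. The finitely many other values of $d$ are covered by enlarging $C$. ∎

*Proof of Corollary 1.* The only diagram in $W_1$ is the double line, with $s(\Gamma)=4$ and $w_d(\Gamma)=1/z$. By (4) and (5),

$$W_1(\tau,k)=\frac{\tau^2}{4z}\,\frac1n\sum_{\alpha,\gamma}(V^{\alpha\gamma})^2=-\frac{\tau^2}{8z}\,\mathbb E\big[(V^{12,12})^2-4(V^{12,13})^2+3(V^{12,34})^2\big].$$

This is $f_1(k)/z$, where $f_1(k)$ is the right side of (14).

The functionals $\mathcal P$ and $f_1$ extend continuously to the nondecreasing nonnegative functions bounded by the cutoff of step 4. These form a compact subset of $L^1[0,1)$.

Since $0\le-2\nabla\psi\le1$, projecting the values of $k$ onto $[h_*,h_*+\tau]$ strictly lowers $\mathcal P$, unless it leaves $k$ unchanged. On functions with values in this interval, $\mathcal P$ is the Parisi functional. Its minimum is $f_{SK}$, also in a Gaussian field [3, 4, 22].

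The minimizer $k^*$ is unique. Indeed, the Parisi functional is strictly convex in the overlap distribution for each value of the field [23], and it remains so after averaging over the field. By compactness, the minimizers of $\mathcal P+f_1/z$ tend to $k^*$. The minimum is therefore $f_{SK}+f_1(k^*)/z+o(1/z)$, and Theorem 1 with $m=1$ gives (13). ∎

## 7. Conclusion

For Gaussian couplings and a zero or centred Gaussian field, the replica diagrams give the free energy of the EA model to every order in $1/d$, at every fixed positive temperature. The first correction to mean field theory is the leading term of the Gaussian determinant of [8]. The higher diagrams, for which the Replica Fourier Transform formalism was designed, give the following corrections.

The result is asymptotic. We do not show that the series converges, and the constants are not uniform as $T\to0$. Beyond first order the statement is variational: we do not claim that the infimum in (12) has an expansion in integer powers of $1/d$. A uniform field is not covered, because it breaks the gauge symmetry used in Lemma 2. The correlation functions of Proposition 1 are those of the model with a source, whose strength is a power of $1/d$.

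The theorem does not decide between the RSB and droplet pictures in a fixed dimension. It does constrain both. Whatever happens at very long distances, the free energy can depart from that of replica field theory only beyond all orders in $1/d$.
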